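# Hardness of Inference in Continuous Time Bayesian Networks by Conditioning on Halting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sturlaugson and Sheppard proved that exact, relative approximate, and absolute approximate inference in continuous time Bayesian networks (CTBNs) remain NP-hard when the initial states are given. We derive all three results from one observation. A CTBN can run a deterministic machine, and however long the computation is, it finishes by time $t>0$ with positive probability. Conditioned on its finishing, the probability of acceptance is exactly 0 or 1. The proof needs one kind of node and one query, and it strengthens NP-hardness to PSPACE-hardness. The networks it builds are chains with arcs in both directions.

## 1 INTRODUCTION

A CTBN describes a Markov process on exponentially many joint states by listing local transition rates. How hard is it to reason about this process when its starting state is known? Sturlaugson and Sheppard (2014) showed that it is NP-hard to compute its probabilities exactly, to within a relative error, or, given evidence, to within an absolute error $\epsilon<\frac12$. Their proof follows the route established for static Bayesian networks. It translates a Boolean formula into a network and, in the case of absolute error, searches for a satisfying assignment one variable at a time.

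Continuous time offers a shorter route, because a time interval puts no bound on the number of transitions inside it. We can let the network run a brute-force algorithm, enter as evidence that the algorithm has stopped, and ask for its answer. This one query settles all three forms of inference, with no encoding of variables and clauses and no search for an assignment.

## 2 BACKGROUND

We first define the model, the inference problems, and the machines to be simulated, and then review earlier work.

### 2.1 CONTINUOUS TIME BAYESIAN NETWORKS

A CTBN (Nodelman, Shelton, & Koller, 2002) has finite-state nodes $X_1,\ldots,X_n$, joined by a directed graph in which cycles are allowed. For each assignment of states to its parents, a node has a conditional intensity matrix. The off-diagonal entry $(x,y)$ is the nonnegative rate at which the node jumps from $x$ to $y$, and the diagonal makes each row sum to zero.

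Nodes jump one at a time. If the jumps available in the current joint state have total rate $r>0$, the process waits for an exponentially distributed time of rate $r$ and then chooses a jump in proportion to its rate. If $r=0$, it stays put. We write $X_i(t)$ for the state of $X_i$ at time $t$. Throughout, every $X_i(0)$ is given as part of the input.

### 2.2 INFERENCE PROBLEMS

A query asks for the probability $p$ that a node is in a given state at a given time, possibly conditioned on evidence of positive probability. *Exact inference* determines $p$, and in particular whether $p>0$.

**Definition 2.1.** *A number $Z$ is a relative approximation of $p$ with error $\epsilon$ if $p/(1+\epsilon)\le Z\le(1+\epsilon)p$. It is an absolute approximation with error $\epsilon$ if $|Z-p|\le\epsilon$.*

### 2.3 SPACE-BOUNDED MACHINES

A language $L$ is in PSPACE if a deterministic one-tape Turing machine $M$ decides it while staying within cells $1,\ldots,n$, where $n$ is a polynomial in the length of the input $w$. Every language in NP has such a machine, which tries all certificates in turn and reuses its tape. Hence a PSPACE-hard problem is NP-hard. For concreteness, the reader may take $L$ to be 3SAT and $M$ to be the machine that tries every truth assignment.

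Let $M$ have tape alphabet $\Gamma$, control states $Q$, halting state $h$, and transition function $\delta$. The equation $\delta(q,a)=(q',b,d)$ means that, on reading $a$ in state $q\ne h$, the machine enters $q'$, writes $b$, and moves its head by $d\in\{-1,+1\}$.

We have $M$ return to the left end of the tape to report its answer. Its next-to-last step writes the verdict in cell 1, namely $T$ if $w\in L$ and $F$ otherwise. Its last step writes the mark $\#$ in cell 2. These three symbols are reserved and do not appear on the tape earlier.

### 2.4 PREVIOUS COMPLEXITY RESULTS

Cooper (1990) reduced 3SAT to exact inference in Bayesian networks, using variable nodes, clause nodes, and a chain of conjunction nodes. Dagum and Luby (1993) handled absolute error by conditioning on the formula being true and fixing its variables one by one.

The closest work to ours is that of Sturlaugson and Sheppard (2014), and theirs is the only earlier proof of these results for CTBNs that we know of. They design intensity matrices for each of Cooper's three kinds of node and then adapt the search of Dagum and Luby. The search makes two queries per variable and modifies the network after each pair. Its evidence has positive probability only when the formula is satisfiable.

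The ingredients we use are familiar from other settings. Bylander (1994) proved propositional planning PSPACE-hard by storing a machine configuration in local variables and splitting each step into three operations, and our simulation is of that type. Making a cell wait for its neighbors is a standard device in asynchronous cellular automata (Nakamura, 1974). Conditioning on a very unlikely event to gain computational power is known as postselection (see Aaronson, 2005). Our contribution is to apply these ideas to CTBNs. The proofs below use no result cited in this subsection.

## 3 EXACT INFERENCE IN CTBNS

We use one node for each tape cell. A step of the machine affects two cells, whereas a jump changes one node, so adjacent nodes take turns in handing over the head.

**Theorem 3.1.** *With the initial states given, exact inference in CTBNs is PSPACE-hard, and hence NP-hard. This holds at any fixed time $t>0$, even without evidence.*

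*Proof.* Fix $L$ and $M$ as in Section 2.3. Given $w$, create nodes $X_1,\ldots,X_n$, where the parents of $X_i$ are whichever of $X_{i-1}$ and $X_{i+1}$ exist. The state of a node is one of the following:

- a symbol $a\in\Gamma$, in which case the node is *idle*;
- a pair $(q,a)\in Q\times\Gamma$, meaning that the head is here, in state $q$, reading $a$;
- an instruction $(q,b,d)\in Q\times\Gamma\times\{-1,+1\}$.

A configuration of $M$ is encoded by a pair at the position of the head and by the tape symbols elsewhere. The initial states encode the starting configuration on $w$. Node $X_i$ makes the following jumps at rate 1, and no others:

- **Read.** From $(q,a)$ to $\delta(q,a)$, if $q\neq h$ and all its parents are idle.
- **Receive.** From $a$ to $(q,a)$, if it has a parent $X_{i-d}$ in some state $(q,b,d)$.
- **Write.** From $(q,b,d)$ to $b$, if $X_{i+d}$ exists and is not idle.

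The number $s$ of states per node depends only on $M$. The intensity matrices have at most $ns^4$ entries in total, so the network can be built in polynomial time.

Suppose the joint state encodes a configuration with the head at cell $i$, in state $q\ne h$, reading $a$. Let $\delta(q,a)=(q',b,d)$, and let cell $i+d$ hold $c$. The process is then forced through the following rows.

| Jump just made | $X_i$ | $X_{i+d}$ | Why only one of the two can jump next |
|---|---|---|---|
| (start) | $(q,a)$ | $c$ | $X_{i+d}$ has no instruction to receive |
| Read | $(q',b,d)$ | $c$ | $X_i$ cannot write, as $X_{i+d}$ is idle |
| Receive | $(q',b,d)$ | $(q',c)$ | $X_{i+d}$ cannot read, as $X_i$ is not idle |
| Write | $b$ | $(q',c)$ | |

Every other node is idle and has no instruction directed at it, so it cannot jump. The last row encodes the next configuration of $M$. In a halting configuration, no rule applies.

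Thus, if $M$ halts after $K$ steps, the network makes a fixed sequence of $3K$ jumps and stops. Only the waiting times are random. They are independent and exponential with rate 1, so with positive probability each is less than $t/(3K)$. Node $X_2$ enters state $\#$ at the last jump and no sooner, and at that point $X_1$ holds the verdict. Therefore $P(X_2(t)=\#)>0$, and

$$
P\big(X_1(t)=T \,\big|\, X_2(t)=\#\big)=
\begin{cases}1&\text{if } w\in L,\\ 0&\text{if } w\notin L.\end{cases}
\tag{1}
$$

Finally, we drop the evidence. If $w\in L$, then (1) gives $P(X_1(t)=T)>0$. If $w\notin L$, then $T$ is never written. Hence

$$
P(X_1(t)=T)>0 \iff w\in L, \tag{2}
$$

and one exact query decides whether $w\in L$. □

## 4 APPROXIMATE INFERENCE IN CTBNS

Both approximation results can be read off the same network.

**Theorem 4.1.** *With the initial states given, relative approximate inference in CTBNs is PSPACE-hard, and hence NP-hard, for every error $\epsilon\ge 0$. This holds at any fixed time $t>0$, even without evidence.*

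*Proof.* A relative approximation of $P(X_1(t)=T)$ is positive exactly when that probability is positive. By (2), this happens exactly when $w\in L$. □

**Theorem 4.2.** *With the initial states given, absolute approximate inference in CTBNs is PSPACE-hard, and hence NP-hard, for every error $0\le\epsilon<\frac12$. This holds at any fixed time $t>0$, with the state of one node at time $t$ as the only evidence.*

*Proof.* Let $Z$ be an absolute approximation of the probability in (1). If $w\in L$, then $Z\ge1-\epsilon>\frac12$. If $w\notin L$, then $Z\le\epsilon<\frac12$. □

The bound on $\epsilon$ is the best possible, since $Z=\frac12$ is always within $\frac12$ of the true probability.

## 5 CONCLUSION

The three theorems of Sturlaugson and Sheppard follow from running a deterministic machine and conditioning on its halting. Since the running time of the machine never matters, the argument gives PSPACE-hardness at no extra cost.

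The hardness does not come from large numbers or large tables. We may take $t=1$, every transition rate is 0 or 1, and every node has at most two parents. Fixing one PSPACE-complete language $L$ also makes the number of states per node an absolute constant.

The earlier construction has two features that its theorems do not require: its graph is acyclic, and its nodes have at most three states. Ours uses cycles of length two and a larger state set, and we make no claim about that subclass. It shows instead that a graph as simple as a two-way chain is not enough to make CTBN inference tractable, unless P = PSPACE.
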